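# Optimal Graduated Optimization of Weakly Nice Functions under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graduated optimization minimizes a nonconvex function by following the minimizers of its smoothed versions. Sato and Iiduka introduced weakly $(\mu_1,\mu_2)$-nice functions to analyze this approach and stated that an $\epsilon$-optimal point is reached after $\Omega(1/\epsilon^2)$ rounds. We prove three results on this class. Let $\kappa_i=L_g/\mu_i$, where $L_g$ is the smoothness constant. First, $\mathcal O(\kappa_1\kappa_2^{1/\beta}\log(1/\epsilon))$ rounds suffice when the smoothing noise has a finite $\beta$-th moment. The method uses $\mathcal O(\epsilon^{-\alpha/(2(\alpha-1))})$ stochastic gradients with a finite $\alpha$-th moment, and it can smooth with the gradient noise alone. Second, for Gaussian smoothing, $\Theta(\kappa_1\sqrt{\kappa_2}\log(1/\epsilon))$ is the exact dimension-free round complexity, and the leading term of our sample bound is optimal up to a logarithm of the condition numbers. Third, these results require an initial point of low smoothed value, and we prove that without such a requirement no algorithm has a dimension-free guarantee.

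## 1 Introduction

### 1.1 Background

Averaging a function over random perturbations of its argument can remove local minima. Duchi et al. (2012) analyzed this operation for nonsmooth convex problems, and Kleinberg et al. (2018) observed that stochastic gradient descent (SGD) performs it implicitly. Haruki et al. (2019) used gradient noise directly as a perturbation in large-batch training. Vardhan and Stich (2022) studied perturbed SGD for functions that are close to satisfying the Polyak–Łojasiewicz (PL) condition.

**Graduated Optimization.** Graduated optimization (Blake and Zisserman, 1987) lowers the degree of smoothing during the run. Hazan et al. (2016) defined $\sigma$-nice functions, whose smoothed versions are locally strongly convex. They obtained an $\epsilon$-optimal point with $\tilde{\mathcal O}(1/\epsilon^2)$ bounded stochastic gradients, without assuming smoothness. Iwakiri et al. (2022) analyzed a single-loop method for finding stationary points, and Gargiani et al. (2020) analyzed homotopy SGD under a local PL condition. For a smooth variant of the $\sigma$-nice class, Sato and Iiduka (2025) stated a bound of $\mathcal O(\epsilon^{-1/p})$ rounds with $p\in(0,1]$.

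The closest work is Sato and Iiduka (2023). It replaces local strong convexity by local PL and quadratic growth (QG) conditions and allows heavy-tailed noise. Its main result, Theorem 5.2, states that these weakly nice functions are optimized after $\Omega(1/\epsilon^2)$ rounds.

**Complexity under the PL Condition.** If the objective itself is globally $\mu_1$-PL, the deterministic complexity is $\Theta(\kappa_1\log(1/\epsilon))$ (Karimi et al., 2016; Yue et al., 2023). Masiha et al. (2026) determined the noise term under bounded variance. Ou and Wang (2026) showed that it is $\tilde\Theta(\kappa_1(\tau^2/(\mu_1\epsilon))^{\alpha/(2(\alpha-1))})$ when the $\alpha$-th noise moment is at most $\tau^\alpha$. These upper bounds exclude suboptimal local minima, which weakly nice functions may have.

### 1.2 Motivation

The count $\Omega(1/\epsilon^2)$ is a lower estimate for the length of one schedule. It does not bound the running time from above, and it says nothing about other algorithms. There is also a geometric difficulty: the PL condition holds only on a ball, and a descent method can leave that ball. We therefore ask when weakly nice functions can be optimized, and at what cost.

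### 1.3 Contributions

**Smoothing with Unknown Noise (Section 3).** We estimate the gradient of the smoothed function with high probability under heavy tails. In the implicit setting, the estimator neither injects noise nor knows the noise distribution.

**Logarithmically Many Rounds (Sections 4.1 and 4.2).** We show that the initial condition of Sato and Iiduka (2023) is insufficient for every algorithm (Proposition 4.1). With a corrected condition, we prove an upper bound of $\mathcal O(\kappa_1\kappa_2^{1/\beta}\log(1/\epsilon))$ rounds (Theorem 4.2). The objective need not be Lipschitz, and under finite variance the total number of stochastic gradients is $\mathcal O(1/\epsilon)$. The main step is an amortized bound on the descent needed to follow the moving minimizer.

**Matching Lower Bounds (Section 4.3).** For Gaussian smoothing, we prove lower bounds on rounds and samples for all randomized algorithms (Theorem 4.3). When $\mu_1=\mu_2$, the optimal number of rounds grows as the $3/2$ power of the condition number. Globally PL functions need only the first power.

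## 2 Preliminaries

**Notation and Assumptions.** We write $B(x;r)$ for the closed Euclidean ball and $[m]=\{1,\dots,m\}$. Put
$$\kappa_i=L_g/\mu_i,\qquad \mu=\sqrt{\mu_1\mu_2},\qquad \kappa=L_g/\mu,\qquad \alpha'=\frac{\alpha}{\alpha-1},\qquad \beta'=\frac{\beta}{\beta-1}.$$
In one *round*, an algorithm submits a batch of query points and receives one stochastic gradient for each. A mini-batch SGD step is one round.

**Assumption 2.1.** The function $f\colon\mathbb R^d\to\mathbb R$ has an $L_g$-Lipschitz gradient.

**Assumption 2.2.** Each query $x$ is answered, with fresh randomness, by a vector $\mathsf G(x)$ satisfying $\mathbb E\,\mathsf G(x)=\nabla f(x)$ and $\mathbb E\|\mathsf G(x)-\nabla f(x)\|^\alpha\le\tau^\alpha$, where $\alpha\in(1,2]$.

**Assumption 2.3.** The smoothing noise $u\sim\mathcal L$ satisfies $\mathbb E\|u\|^\beta\le1$, where $\beta\in(1,2]$, and $\hat f_\delta(x):=\mathbb E f(x-\delta u)$ is finite. One of the following holds.

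- **(E)** *Explicit smoothing.* The algorithm can sample from $\mathcal L$.
- **(I)** *Implicit smoothing.* The law $\mathcal L$ is unknown, $\tau>0$, $\beta=\alpha$, and $\mathsf G(x)-\nabla f(x)$ has the law of $\tau u$ at every $x$.

Finiteness is automatic if $\beta=2$ or $f$ is Lipschitz. Case (I) is the noise model of Sato and Iiduka (2023). *Gaussian smoothing* means $\mathcal L=\mathcal N(0,I_d/d)$, for which $\beta=2$.

**Definition 2.1** (weakly nice function; Sato and Iiduka, 2023). Fix $\delta_1>0$ and $\gamma\in[1/2,1)$. Suppose that $f$ and $\hat f_\delta$, for $0<\delta\le\delta_1$, have unique global minimizers $x^\star$ and $x^\star_\delta$. The function $f$ is *weakly $(\mu_1,\mu_2)$-nice* if the following hold for all $\delta\in(0,\delta_1]$.

1. $\|x^\star_\delta-x^\star_{\gamma\delta}\|\le(1-\gamma)\delta$.
2. For all $x\in B(x^\star_\delta;3\delta)$,
$$\frac{\mu_2}{2}\|x-x^\star_\delta\|^2\le\hat f_\delta(x)-\hat f_\delta(x^\star_\delta)\le\frac1{2\mu_1}\|\nabla\hat f_\delta(x)\|^2 .$$

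The two inequalities are QG and PL, and smoothness forces $\kappa_1,\kappa_2\ge1$. The original definition asks for all $\delta>0$. We restrict the range because, for an $L_f$-Lipschitz function, QG can hold only when $\delta\le2L_f/(3\mu_2)$.

## 3 Smoothing with Stochastic Noise

We first record how the smoothed functions depend on the degree of smoothing. Both lemmas of this section are proved in Appendix A.

**Lemma 3.1.** Let Assumptions 2.1 and 2.3 hold, let $f$ be weakly nice, and let $0<s'\le s\le\delta_1$.

1. $\hat f_s$ is $L_g$-smooth, and $\|\nabla\hat f_s(x)-\nabla\hat f_{s'}(x)\|\le L_g(s-s')$ for all $x$.
2. $\|x_s^\star-x^\star\|\le s$.
3. $\mu\|x-x_s^\star\|\le\|\nabla\hat f_s(x)\|$ on $B(x_s^\star;3s)$.
4. $\|x_s^\star-x_{s'}^\star\|\le\kappa(s-s')$.

Algorithm 1 estimates $\nabla\hat f_s(x)$. In case (I), its perturbations are centered stochastic gradients, in the spirit of Haruki et al. (2019). Its last line is the standard selection rule of Nemirovski and Yudin (1983); see also Hsu and Sabato (2016).

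> **Algorithm 1: $\mathrm{Estimate}(x,s,b,k)$**
>
> For $j\in[k]$, independently and in parallel:
>
> 1. In case (E), draw $\tilde u_1,\dots,\tilde u_b\sim\mathcal L$. In case (I), query $\mathsf G_1,\dots,\mathsf G_b$ at $x$ and set $\tilde u_i=(\mathsf G_i-\frac1b\sum_l\mathsf G_l)/\tau$.
> 2. With fresh queries, set $g_j=\frac1b\sum_i\mathsf G(x-s\tilde u_i)$.
>
> Return the $g_j$ that is the center of the smallest ball containing more than half of $g_1,\dots,g_k$.

**Lemma 3.2.** Let Assumptions 2.1–2.3 hold, let $\lambda>0$, and let $b\ge(192\tau/\lambda)^{\alpha'}+(576L_gs/\lambda)^{\beta'}$. Algorithm 1 uses at most two rounds and $2bk$ queries. With probability at least $1-e^{-k/8}$, its output $g$ satisfies $\|g-\nabla\hat f_s(x)\|\le\lambda/4$.

## 4 Graduated Optimization of Weakly Nice Functions

### 4.1 The Initial Point

Sato and Iiduka (2023) assume only that $x_1\in B(x^\star_{\delta_1};3\delta_1)$. The next proposition, proved in Appendix C.2, shows that this is not enough.

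**Proposition 4.1.** There are absolute constants $L_g,L_f,\mu_1,\mu_2>0$ with the following property. Let $\delta_1=1$ and $\gamma\in[1/2,1)$. Consider any randomized algorithm that makes at most $Q$ exact gradient queries, with $Q$ independent of the dimension. There is an $L_g$-smooth, $L_f$-Lipschitz function, weakly $(\mu_1,\mu_2)$-nice for Gaussian smoothing and with $x_1=0\in B(x_{\delta_1}^\star;3\delta_1)$, on which the output $x$ satisfies $f(x)-f(x^\star)>1/8$ with probability at least $0.9$.

On the boundary of $B(x_s^\star;3s)$, QG guarantees a gap of at least $\frac92\mu_2s^2$. We ask the initial point to lie below this barrier.

**Definition 4.1.** A point $x$ is *$s$-warm* if $x\in B(x_s^\star;3s)$ and $\hat f_s(x)-\hat f_s(x_s^\star)\le4\mu_2s^2$.

### 4.2 Analysis of the Algorithm

For $0<\epsilon\le L_g\delta_1^2$ and $p\in(0,1)$, set
$$M=\Big\lceil\log_4\frac{8L_g\delta_1^2}{\epsilon}\Big\rceil,\qquad T=\big\lceil258\,\kappa_1\kappa_2^{1/\beta}\big\rceil,\qquad \delta_m=2^{1-m}\delta_1,\qquad \lambda_m=\mu\delta_{m+1},$$
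$$b_m=\big\lceil(192\tau/\lambda_m)^{\alpha'}+(1152\kappa)^{\beta'}\big\rceil,\qquad k_m=\big\lceil8\ln(2^{M-m+1}T/p)\big\rceil .$$
As in classical path following, the algorithm descends when the gradient is large and lowers the degree of smoothing otherwise. It does not use $\gamma$.

> **Algorithm 2: Graduated optimization with a gradient test**
>
> Set $x=x_1$ and $s=\delta_1$. For $m=1,\dots,M$, repeat the following until $s=\delta_{m+1}$:
>
> 1. Set $g=\mathrm{Estimate}(x,s,b_m,k_m)$.
> 2. If $\|g\|>\lambda_m$, set $x\leftarrow x-g/(2L_g)$ (*descent step*).
> 3. Otherwise, set $s\leftarrow s-\delta_{m+1}/\lceil\kappa\rceil$ (*level step*).
>
> Stop early if a stage is unfinished after $T$ iterations. Return $x$.

For the rest of this subsection, Assumptions 2.1–2.3 hold and $f$ is weakly $(\mu_1,\mu_2)$-nice. An estimate in stage $m$ is *accurate* if its error is at most $\lambda_m/4$. The next three results are proved in Appendix B.

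**Proposition 4.2.** Suppose that $x$ is $s$-warm and the estimate is accurate. After the iteration, the current point is warm for the current level. A descent step in stage $m$ lowers $\hat f_s$ by at least $\mu_2\delta_m^2/(16\kappa_1)$.

Bounding the effect of each level step separately would allow a total descent of order $L_g\delta_m^2$ in a stage, and hence $\kappa_1\kappa_2$ iterations. The following theorem improves this by treating the whole stage at once.

**Theorem 4.1** (Length of a stage). If stage $m$ starts at a $\delta_m$-warm point and its estimates are accurate, then it finishes within $T$ iterations.

**Theorem 4.2** (Convergence analysis of Algorithm 2). Let $x_1$ be $\delta_1$-warm. With probability at least $1-p$, Algorithm 2 returns $x$ with $f(x)-f(x^\star)\le\epsilon$. It uses at most
$$2TM=\mathcal O\Big(\kappa_1\kappa_2^{1/\beta}\log\frac{8L_g\delta_1^2}{\epsilon}\Big)$$
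rounds. The number of stochastic gradients is at most
$$C_{\alpha,\beta}\,\kappa_1\kappa_2^{1/\beta}\left[\Big(\frac{L_g\tau^2}{\mu_1\mu_2\,\epsilon}\Big)^{\frac{\alpha}{2(\alpha-1)}}\log\frac{2\kappa}{p}+\kappa^{\beta'}M\Big(M+\log\frac{2\kappa}p\Big)\right],$$
where $C_{\alpha,\beta}$ depends only on $\alpha$ and $\beta$.

**Remark 4.1.** Algorithm 2 is not plain SGD, since the noise perturbs only its query points. The schedule of Sato and Iiduka (2023) cannot be used as stated. In their notation, the stage lengths are $H_m/(\epsilon_m-I_m)$ with $H_m>0$. For $\alpha=2$, their constants satisfy
$$I_m\ge\frac{L_g(1+4L_g^2)\delta_m^2}{\mu_1\mu_2}\ge4L_g\delta_m^2>\frac{\mu_2\delta_m^2}{2}=\epsilon_m,$$
so these lengths are negative.

### 4.3 Optimality

The next theorem is proved in Appendices C.3 and C.4.

**Theorem 4.3** (Lower bounds). There are absolute constants $c,C>0$, and $c_\alpha>0$ depending only on $\alpha$, with the following property. Let $\kappa_1\ge\kappa_2\ge C$, $\gamma\in[1/2,1)$, $\tau\ge0$ and $0<\epsilon\le cL_g\delta_1^2$. Consider all functions, in all dimensions, that are $L_g$-smooth, $L_g\delta_1$-Lipschitz and weakly $(\mu_1,\mu_2)$-nice for Gaussian smoothing, and for which $0$ is $\delta_1$-warm.

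Suppose that a randomized algorithm uses at most $R$ rounds and $Q<\infty$ queries. Suppose also that it finds an $\epsilon$-optimal point with probability at least $1/2$ for every such function and every oracle satisfying Assumption 2.2. Then
$$R\ge c\,\kappa_1\sqrt{\kappa_2}\,\log\frac{L_g\delta_1^2}{\epsilon},\qquad Q\ge c_\alpha\,\kappa_1\sqrt{\kappa_2}\,\Big(\frac{L_g\tau^2}{\mu_1\mu_2\,\epsilon}\Big)^{\frac{\alpha}{2(\alpha-1)}}.$$

**Remark 4.2.** The round bound holds with exact gradients. It therefore matches Theorem 4.2 for Gaussian smoothing in case (E), and in case (I) with $\alpha=2$. The sample bound uses noise that depends on the query point, so it concerns case (E). For every $\alpha\in(1,2]$, it matches the first term of Theorem 4.2 up to the factor $\log(2\kappa/p)$. The second term is polylogarithmic in $1/\epsilon$, and we do not claim that it is optimal.

## 5 Conclusion

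From a warm initial point, weakly nice functions can be optimized in logarithmically many rounds, even when the smoothing comes from heavy-tailed gradient noise of unknown law. For Gaussian smoothing and $\mu_1\le\mu_2$, we determined the round complexity up to constants and the leading sample complexity up to a logarithm. Whether the exponent $1/\beta$ of $\kappa_2$ is optimal for $\beta<2$ remains open.

## Appendix A. Proofs of the Lemmas in Section 3

### A.1 Proof of Lemma 3.1

Since $\nabla f$ grows at most linearly and $\mathbb E\|u\|\le1$, we have $\nabla\hat f_s(x)=\mathbb E\nabla f(x-su)$. This gives part 1, also for $s'=0$ with $\hat f_0=f$.

By Definition 2.1, the points $x^\star_{\gamma^js}$ converge to some $\bar x$ with $\|\bar x-x_s^\star\|\le s$. Part 1 shows that $\hat f_t-f$ is $L_gt$-Lipschitz. Since $\hat f_t(x_t^\star)\le\hat f_t(x^\star)$, we get
$$f(x_t^\star)-f(x^\star)\le L_gt\|x_t^\star-x^\star\|.$$
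Letting $t=\gamma^js\to0$ shows that $\bar x=x^\star$, which proves part 2.

Part 3 is the combination of PL and QG. By part 2, $x_{s'}^\star\in B(x_s^\star;2s)$. Parts 3 and 1 then give $\mu\|x^\star_{s'}-x_s^\star\|\le\|\nabla\hat f_s(x_{s'}^\star)\|\le L_g(s-s')$. ∎

### A.2 Proof of Lemma 3.2

Let $Z_1,\dots,Z_b$ be independent centered vectors with $\mathbb E\|Z_i\|^a\le1$, where $a\in(1,2]$. Symmetrization gives
$$\mathbb E\Big\|\frac1b\sum_iZ_i\Big\|\le\frac2b\,\mathbb E\Big(\sum_i\|Z_i\|^2\Big)^{1/2}\le\frac2b\Big(\sum_i\mathbb E\|Z_i\|^a\Big)^{1/a}\le2b^{-(a-1)/a}.\tag{1}$$

In case (E), put $u_i=\tilde u_i$. In case (I), put $u_i=(\mathsf G_i-\nabla f(x))/\tau$, so that $\tilde u_i=u_i-\frac1b\sum_lu_l$. The error of $g_j$ has three parts, and (1) bounds the mean norm of each.

- Conditionally on the perturbations, the oracle noise contributes at most $2\tau b^{-1/\alpha'}$.
- Replacing $\tilde u_i$ by $u_i$ in $\nabla f(x-s\tilde u_i)$ contributes at most $2L_gsb^{-1/\beta'}$.
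- The centered vectors $\nabla f(x-su_i)-\nabla\hat f_s(x)$ have norm at most $L_gs(\|u_i\|+1)$. Their average contributes at most $4L_gsb^{-1/\beta'}$.

The sum is at most $\lambda/48$. Thus each $g_j$ is within $\lambda/12$ of $\nabla\hat f_s(x)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-k/8}$. The selected ball then has radius at most $\lambda/6$ and contains one of these points. Its center has error at most $\lambda/4$. ∎

## Appendix B. Proofs of the Upper Bounds

### B.1 Proof of Proposition 4.2

In a descent step, $\langle\nabla\hat f_s(x),g\rangle\ge\frac34\|g\|^2$. For $0\le t\le1/(2L_g)$, smoothness gives
$$\hat f_s(x-tg)\le\hat f_s(x)-\tfrac t2\|g\|^2 .$$
The gap is therefore at most $4\mu_2s^2$ along the whole step. By QG, the step cannot meet the boundary of $B(x_s^\star;3s)$, so the new point is $s$-warm. The decrease is at least $\lambda_m^2/(4L_g)=\mu_2\delta_m^2/(16\kappa_1)$.

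In a level step from $s$ to $s'\ge\delta_{m+1}$, we have $\|\nabla\hat f_s(x)\|\le\frac54\lambda_m$ and $L_g(s-s')\le\lambda_m$. Lemma 3.1 gives
$$\|x-x^\star_{s'}\|\le\tfrac94\delta_{m+1}\le3s',\qquad\|\nabla\hat f_{s'}(x)\|\le\tfrac94\lambda_m .$$
By PL, the new gap is at most $\frac{81}{32}\mu_2\delta_{m+1}^2\le4\mu_2s'^2$. ∎

### B.2 Proof of Theorem 4.1

If the stage is unfinished after $T$ iterations, continue it with exact gradients for the purpose of this proof. It ends, because Proposition 4.2 allows only finitely many descent steps at each level. We show that its length is at most $T$.

Write $\delta=\delta_m$ and $\Delta=4\mu_2\delta^2$. All iterates, and all $x_s^\star$ with $s\le\delta$, lie in $B(x^\star;4\delta)$. On this ball define
$$F(x,s)=\hat f_s(x)-\hat f_s(x^\star),\qquad V(s)=\min_xF(x,s)=F(x_s^\star,s).$$
Then $\partial_sF(x,s)=-\mathbb E\langle\nabla f(x-su)-\nabla f(x^\star-su),u\rangle$. Hence $|\partial_sF|\le4L_g\delta$, and $V$ is $4L_g\delta$-Lipschitz. Moreover,
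$$|\partial_sF(x,s)-\partial_sF(x,s')|\le8L_g\,\mathbb E\big[\min\{\delta,|s-s'|\|u\|\}\,\|u\|\big]\le8L_g\delta^{2-\beta}|s-s'|^{\beta-1}.\tag{2}$$

For almost every $s\in(\delta/2,\delta)$, let $x(s)$ be the iterate during the level step that passes over $s$. The argument for level steps in B.1 also applies to intermediate levels, so $F(x(s),s)\le V(s)+\Delta$.

Let $\mathcal D$ be the sum of the decreases in all descent steps. Adding the changes of $F$ over the stage gives
$$\begin{aligned}\mathcal D&=F(x_{\rm start},\delta)-F(x_{\rm end},\delta/2)-\int_{\delta/2}^\delta\partial_sF(x(s),s)\,ds\\&\le\Delta+V(\delta)-V(\delta/2)-\int_{\delta/2}^\delta\partial_sF(x(s),s)\,ds.\end{aligned}\tag{3}$$

Fix $\ell\in(0,\delta/2]$. For $s\le\delta-\ell$, inequality (2) gives
$$V(s+\ell)\le F(x(s),s+\ell)\le V(s)+\Delta+\ell\,\partial_sF(x(s),s)+8L_g\delta^{2-\beta}\ell^\beta .$$
Consequently,
$$-\partial_sF(x(s),s)\le\frac{V(s)-V(s+\ell)}\ell+\frac\Delta\ell+8L_g\delta^{2-\beta}\ell^{\beta-1}.$$
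The first term telescopes:
$$\int_{\delta/2}^{\delta-\ell}\frac{V(s)-V(s+\ell)}{\ell}\,ds=\frac1\ell\int_{\delta/2}^{\delta/2+\ell}V-\frac1\ell\int_{\delta-\ell}^{\delta}V\le V(\delta/2)-V(\delta)+4L_g\delta\ell .$$
The remaining interval $[\delta-\ell,\delta]$ contributes at most $4L_g\delta\ell$ to (3). The values of $V$ cancel, and we obtain
$$\mathcal D\le\Delta+8L_g\delta\ell+\frac{\delta\Delta}{2\ell}+4L_g\delta^{3-\beta}\ell^{\beta-1}.$$

Take $\ell=\frac\delta2\kappa_2^{-1/\beta}$. Since $\beta\le2$, each of the four terms is at most $4\mu_2\delta^2\kappa_2^{1/\beta}$. By Proposition 4.2, there are at most $256\kappa_1\kappa_2^{1/\beta}$ descent steps. There are $\lceil\kappa\rceil\le2\kappa_1\kappa_2^{1/\beta}$ level steps. ∎

### B.3 Proof of Theorem 4.2

In stage $m$ we have $L_gs/\lambda_m\le2\kappa$, so Lemma 3.2 applies conditionally on the past. The probability that some estimate is inaccurate is at most $\sum_mTe^{-k_m/8}\le p$.

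Suppose all estimates are accurate. By Proposition 4.2 and Theorem 4.1, all stages finish and the output is $\delta_{M+1}$-warm. Thus $\|x-x^\star\|\le4\delta_{M+1}$, and
$$f(x)-f(x^\star)\le8L_g\delta_{M+1}^2\le\epsilon.$$

There are at most $2TM$ rounds and $2T\sum_mb_mk_m$ queries. Since $\alpha'\ge2$,
$$b_m\le4^{-(M-m)}(192\tau/\lambda_M)^{\alpha'}+2(1152\kappa)^{\beta'}.$$
Also $\lambda_M^2\ge\mu_1\mu_2\epsilon/(32L_g)$ and $k_m=\mathcal O(M-m+\log(2\kappa/p))$. Summing over $m$ gives the stated bound. ∎

## Appendix C. Proofs of the Lower Bounds

We use the gated chains and random rotations of Carmon et al. (2020), and the Bernoulli oracle of Arjevani et al. (2023). Chains with geometrically shrinking blocks appear in Yue et al. (2023) and Ou and Wang (2026). The additional ingredients here are a chain that grows as the smoothing decreases, auxiliary coordinates that enforce PL on a ball, and a lemma that realizes such a family by Gaussian smoothing.

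Below, $c$ and $C$ denote positive absolute constants that may change from line to line. Fix the following $C^\infty$ functions.

- $\rho$ is nondecreasing, zero on $(-\infty,0]$, positive on $(0,\infty)$, and one on $[1,\infty)$.
- $\varphi(t)=\rho(4t-1)$. It is zero for $t\le1/4$ and one for $t\ge1/2$. Since $1-\varphi$ is nonnegative with bounded second derivative, $(\varphi')^2\le C(1-\varphi)$.
- $\psi\ge0$ has a compactly supported derivative, with $0\le\psi'\le1$, $\psi'=1$ on $[-4,4]$, and $|\psi''|\le1/2$.
- $q(t)=t^2/2-\psi(t)+c_0$, where $c_0=\psi(1)-1/2$. Thus $q(1)=q'(1)=0$ and $q''\ge1/2$.

### C.1 Realizing a Family by Gaussian Smoothing

**Lemma C.1.** Let $\nu\in(0,1/4]$, $\Gamma\ge1/\nu$, $\eta\in(0,1]$, $C_0\ge1$ and $\Lambda=4C_0^2+2C_0+2$. Let $\zeta\colon[0,\infty)\to B(0;1)\subset\mathbb R^k$ be $\frac12$-Lipschitz, and let $\Phi\colon\mathbb R^k\times[0,\infty)\to\mathbb R$. For $X=(v,z)\in\mathbb R^k\times\mathbb R^{d-k}$, put
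$$f_0(X)=\Phi(v,\|z\|)+\tfrac\Lambda2\|z\|^2,\qquad\chi(X)=\rho(9-\|X\|),\qquad f=\chi f_0+(1-\chi)\Lambda .$$
Suppose the following hold for every $d>k$.

- (a) $(v,z)\mapsto\Phi(v,\|z\|)$ is $C_0$-smooth, and $|\partial_s\Phi(v,s)|\le C_0s$.
- (b) $\Phi(\zeta(s),s)=0$ and $\Phi(v,s)\ge\frac\nu2\|v-\zeta(s)\|^2$.
- (c) $\Phi(v,s)\le\Gamma\|\nabla_v\Phi(v,s)\|^2$ whenever $\|v-\zeta(\delta)\|\le4\delta$ for some $0<\delta\le\min\{1,s\}$.
- (d) $\nabla^2f_0\succeq\nu I$ almost everywhere on $\{\|v-\zeta(\|z\|)\|<\eta\}$.

Then $\min f=0$, and $f$ is $C_1$-smooth and $C_1$-Lipschitz, with $C_1$ depending only on $C_0$. For $d\ge d_0(k,\nu,\Gamma,\eta,C_0,\gamma)$, it is weakly $(\frac1{4\Gamma},\frac\nu4)$-nice for Gaussian smoothing with $\delta_1=1$. The minimizer of $\hat f_1$ is within $o(1)$ of $(\zeta(1),0)$ as $d\to\infty$.

*Proof.* Both $f_0$ and $f$ have the unique minimizer $(\zeta(0),0)$, with value zero. Hence $f_0$ and $\nabla f_0$ are bounded on $B(0;9)$ in terms of $C_0$, which gives the first assertion. All $o(1)$ terms below are uniform in $X$ and $\delta\in(0,1]$.

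*Step 1: an approximate formula for $\hat f_\delta$.* Write $f(v,z)=\phi(v,\|z\|)$, and put
$$s=\sqrt{\|z\|^2+\delta^2},\qquad\bar f_\delta(X)=\phi(v,s).$$
Let $\tilde u$ be the normalized projection of $u$ onto a hyperplane of the $z$-space orthogonal to $z$. Then $\mathbb E\tilde u=0$ and $\mathbb E\|u-\tilde u\|=o(1)$. We have $f(X-\delta\tilde u)=\bar f_\delta(X)$ and
$$\mathbb E\nabla f(X-\delta\tilde u)=\mathbb E\Big(\nabla_v\phi(v,s),\ \partial_s\phi(v,s)\frac{z-\delta\tilde u}{s}\Big)=\nabla\bar f_\delta(X).$$
Since $f$ is Lipschitz and smooth,
$$|\hat f_\delta-\bar f_\delta|+\|\nabla\hat f_\delta-\nabla\bar f_\delta\|\le o(1)\,\delta.\tag{4}$$

*Step 2: PL and QG for $\bar f_\delta$.* Put $X_\delta=(\zeta(\delta),0)$ and $G(X)=\Phi(v,s)+\frac\Lambda2\|z\|^2$. Since $\|\zeta(s)-\zeta(\delta)\|\le\|z\|/2$, condition (b) gives $G\ge\frac\nu4\|X-X_\delta\|^2$. As $\bar f_\delta(X_\delta)=\Lambda\delta^2/2$, we have everywhere
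$$\bar f_\delta(X)-\bar f_\delta(X_\delta)\ge\min\{\tfrac\nu4\|X-X_\delta\|^2,\ \Lambda/2\}.\tag{5}$$
On $B(X_\delta;4\delta)$ the cutoff is inactive, and the left side of (5) equals $G$. By (a),
$$\|\nabla_zG\|=|\Lambda+\partial_s\Phi/s|\,\|z\|\ge\tfrac\Lambda2\|z\|.$$
Together with (c), this gives $G\le\Gamma\|\nabla G\|^2$ on that ball.

*Step 3: strong convexity near $X_\delta$.* Let $X\in B(X_\delta;\eta/2)$. The $\frac32$-Lipschitz function $\|v-\zeta(\|z\|)\|$ is at most $3\eta/4$ at $X-\delta\tilde u$. Hence, with probability $1-o(1)$, the point $X-\delta u$ lies in $B(0;8)$ and in the set in (d). The Gaussian law has a density, so $\nabla^2\hat f_\delta(X)=\mathbb E\nabla^2f(X-\delta u)$. For large $d$, the function $\hat f_\delta$ is therefore $\frac\nu2$-strongly convex on $B(X_\delta;\eta/2)$.

*Step 4: conclusion.* By (4) and (5), $\hat f_\delta$ attains its minimum, and only within $o(1)$ of $X_\delta$. By Step 3, the minimizer $X_\delta^\star$ is unique. Since $\nabla\bar f_\delta(X_\delta)=0$, inequality (4) and strong convexity give $\|X^\star_\delta-X_\delta\|\le o(1)\delta$. For large $d$, it follows that
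$$\|X^\star_\delta-X^\star_{\gamma\delta}\|\le(1-\gamma)\delta,\qquad B(X^\star_\delta;3\delta)\subset B(X_\delta;4\delta).$$

Inside $B(X_\delta;\eta/2)$, PL and QG follow from Step 3. On the rest of $B(X_\delta;4\delta)$, the quantities $G$, $\|\nabla G\|$ and $\|X-X_\delta\|$ have positive lower bounds independent of $d$ and $\delta$. Their counterparts for $\hat f_\delta$ differ from them by $o(1)$. The inequalities of Step 2 thus hold for $\hat f_\delta$ with a loss of a factor of two. ∎

### C.2 Proof of Proposition 4.1

Let $U_1\in\mathbb R^n$ be a uniformly random unit vector. Put $v=(x,w)\in\mathbb R^n\times\mathbb R$, $y=\langle U_1,x\rangle$, $\nu=1/64$, $\eta=1/2$ and $\zeta\equiv(U_1,0)$. Define
$$\Phi=\tfrac12\|x-yU_1\|^2+q(y)+\tfrac\nu2w^2+(1-\varphi(y))\big(\psi(y)+\psi(w)\big).$$
The first three terms form a $\nu$-strongly convex function with minimum zero at $\zeta$. The last term is nonnegative, and it vanishes with its gradient for $y\ge1/2$. Thus (a), (b) and (d) hold, and so does (c) for $y\ge1/2$.

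Suppose that $y<1/2$ and $\|v-\zeta\|\le4$, so that $\Phi\le C$. If $1-\varphi(y)\ge1/8$, then $\partial_w\Phi\ge1/8-4\nu=1/16$. Otherwise, $\partial_y\Phi\le q'(y)+1/8\le-1/8$. Hence (c) holds with an absolute $\Gamma$. Lemma C.1 gives a weakly nice $f$ with $\|X_1^\star\|\le1+o(1)$.

For $y<1/4$, we have $\Phi=\frac12\|x\|^2+c_0+\frac\nu2w^2+\psi(w)$, which does not involve $U_1$. Run the algorithm on the function built from this formula. By Chebyshev's inequality, with probability at least $1-1296(Q+1)/n$, each query and the output has $y<1/4$ or norm at least $9$. On this event the run coincides with the run on $f$, and the output has value at least $\min\{q(1/4),\Lambda\}>1/8$. Take $n$ large, and then $d$ large. ∎

### C.3 The Hard Function for Theorem 4.3

Fix integers $S\ge2$, $W\ge S^2$ and $J\ge1$, and put
$$\nu=S^{-2},\qquad P=WS,\qquad N=JP,\qquad r_m=e^{1-m},\qquad r=e^{-J-1}.$$
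The index $i\in[N]$ belongs to block $m(i)=\lceil i/P\rceil$. For a small absolute constant $c_1>0$, define
$$a_i=\frac{c_1r_{m(i)}}{S\sqrt W},\qquad\theta_i(s)=a_i\,\rho\Big(\frac{P\ln(1/s)-i}{W}\Big)+c_1r\,2^{i-N}\rho\Big(\ln\frac rs\Big),\qquad\eta=\frac{a_N\,\rho(1/W)}8 .$$
The vector $\theta(s)$ vanishes for $s\ge1$. It is constant for $s\le r/e$, which defines $\theta(0)$. As $s$ decreases, the first term switches on the coordinates in order. The second term then enlarges the last few coordinates.

**Lemma C.2.** The following hold.

1. $\theta_{i+1}\le2\theta_i$.
2. If $\theta_i(s)>0$, then $s<r_{m(i)}$ and, for $i\ge2$, $\theta_{i-1}(s)\ge8\eta$.
3. $\sum_{m(i)=m}\theta_i^2\le Cr_m^2$ for every $m\in[J]$.
4. $\|\theta'\|\le\frac12$, $\sum_i\theta_i|\theta_i'|\le Cs$, and $\sum_i\theta_i|\theta_i''|\le C$.

*Proof.* Parts 1 and 3 follow from the definition. Part 2 holds because $\theta_i(s)>0$ implies $P\ln(1/s)>i$.

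For part 4, first let $s\ge r$. At most $W$ indices satisfy $i<P\ln(1/s)<i+W$, and the other coordinates have zero derivatives. For these indices $r_{m(i)}\le e^2s$, so
$$\theta_i\le\frac{Cc_1s}{S\sqrt W},\qquad|\theta_i'|\le\frac{Cc_1}{\sqrt W},\qquad|\theta_i''|\le\frac{Cc_1S}{s\sqrt W}.$$
For $r/e\le s\le r$, only the second term varies, and
$$\theta_i\le Cc_1re^{(N-i)/P},\qquad|\theta_i'|\le Cc_12^{i-N},\qquad|\theta_i''|\le Cc_12^{i-N}/r .$$
Sum these bounds, using $P\ge8$, and choose $c_1$ small. ∎

Let $U\in\mathbb R^{n\times N}$ have orthonormal columns $U_i$. Put $v=(x,w)\in\mathbb R^n\times\mathbb R^J$ and $y=U^\top x$. Define the gates $\varphi_0=1$ and $\varphi_i=\varphi(y_i/\theta_i)$. If $\theta_i(s)>0$, let
$$H_i=\theta_i^2\Big[c_0-\varphi_{i-1}\,\psi(y_i/\theta_i)+(1-\varphi_{i-1})\,\psi(w_{m(i)}/r_{m(i)})\Big],\qquad D_i=\theta_i^2(1-\varphi_{i-1}).$$
Otherwise, let $H_i=D_i=0$. An open gate pulls $y_i$ toward $\theta_i$, and a closed gate creates a slope in $w_{m(i)}$. Set
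$$\Phi(v,s)=\tfrac12\|x\|^2+\tfrac\nu2\|w\|^2+\sum_iH_i,\qquad\zeta(s)=(U\theta(s),0).\tag{6}$$
By Lemma C.2(4), $\zeta$ is $\frac12$-Lipschitz and $\|\zeta\|\le\frac12$.

**Lemma C.3.** The function (6) satisfies (a)–(d) with an absolute $C_0$ and $\Gamma=CW$.

*Proof.* **Condition (a).** Regard $y_{i-1},y_i,\theta_{i-1},\theta_i$ as independent variables with $0<\theta_i\le2\theta_{i-1}$. Because $\varphi'$ and $\psi'$ have compact support, the derivatives of $H_i$ of order $j\le2$ in these variables are $\mathcal O(\theta_i^{2-j})$. Each derivative in $w_{m(i)}$ multiplies such a bound by $C/r_{m(i)}$.

Each $y_i$ or $\theta_i$ occurs in at most two terms. With Lemma C.2(3), this bounds the Hessian of $\sum_iH_i$ in $(y,\theta,w)$ by $C$ in operator norm. Also, $|\partial_{\theta_i}\sum_lH_l|\le C\theta_i$. The chain rule and Lemma C.2(4) give $\|\nabla^2_{v,s}\Phi\|\le C$ and $|\partial_s\Phi|\le Cs$. At the level where $\theta_i$ becomes zero, $H_i$ and its gradient tend to zero uniformly, so the gradient is Lipschitz across that level.

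Substituting $s=\|z\|$ adds only Hessian eigenvalues $\partial_s\Phi/s$, and $\Phi$ is constant in $s$ near zero. This proves (a).

**Conditions (b) and (d).** Decompose $\Phi=A+\frac\nu2\|w\|^2+E$, where
$$A=\tfrac12\|x-Uy\|^2+\sum_i\theta_i^2q(y_i/\theta_i),\qquad E=\sum_iD_i\big[\psi(y_i/\theta_i)+\psi(w_{m(i)}/r_{m(i)})\big].$$
A summand of $A$ with $\theta_i=0$ is read as $y_i^2/2$. The function $A$ is $\frac12$-strongly convex in $x$, with minimum zero at $U\theta$, and $E\ge0$. By Lemma C.2(2), $E=0$ whenever $\|v-\zeta(s)\|<\eta$. This proves (b).

On that set, the Hessian form of $f_0$ in a direction $(\dot x,\dot w,\dot z)$ is at least
$$\tfrac12\|\dot x\|^2+\nu\|\dot w\|^2-2C_0\|\dot x\|\|\dot z\|+(\Lambda-C_0)\|\dot z\|^2\ge\nu\|(\dot x,\dot w,\dot z)\|^2 .$$
This proves (d).

**Condition (c).** Here $\|w\|\le4s$. Put $D^{(m)}=\sum_{m(i)=m}D_i$ and $D=\sum_mD^{(m)}$.

We have $E\le CD$. The derivatives of the $i$-th summand of $E$ in $y_i$ and $y_{i-1}$ are $\mathcal O(\sqrt{D_i})$, by $(\varphi')^2\le C(1-\varphi)$ and Lemma C.2(1). Hence $\|\nabla_xE\|^2\le CD$, and
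$$A\le\|\nabla_xA\|^2\le2\|\nabla_x\Phi\|^2+CD.$$

If $D^{(m)}>0$, then $|w_m|\le4r_m$ by Lemma C.2(2). Therefore, for every $m$,
$$\partial_{w_m}\Phi=\nu w_m+D^{(m)}/r_m.\tag{7}$$
It follows that $\nu\|w\|^2\le\langle w,\nabla_w\Phi\rangle+4D$. Young's inequality and $1/\nu\le W$ give $\frac\nu2\|w\|^2\le\frac W2\|\nabla_w\Phi\|^2+4D$. It remains to prove
$$D\le CW\|\nabla_v\Phi\|^2.\tag{8}$$

Assume $D>0$, and let $j\ge1$ be the first index with $D_{j+1}>0$. Then $\theta_j>0$, $y_j<\theta_j/2$ and $D_j=0$. Since $\psi\ge0$ and $\varphi'\ge0$,
$$\partial_{y_j}\Phi\le\theta_j\,q'(y_j/\theta_j)\le-\theta_j/4 .$$
Thus $\theta_j\le4\|\nabla_x\Phi\|$. There are two cases.

*Case 1: $P\ln(1/s)<j+W$.* Then $s>r$, so $\theta_i$ is nonincreasing in $i$ and vanishes for $i\ge j+W$. Hence $D\le W\theta_j^2$, which gives (8).

*Case 2: $P\ln(1/s)\ge j+W$.* Then $\theta_j\ge a_j$, and only blocks $m\ge m(j)$ contribute to $D$. Those with $D^{(m)}\le8\nu r_m^2$ contribute in total at most $C\nu r_{m(j)}^2\le CW\theta_j^2$. For each other block, (7) gives $\partial_{w_m}\Phi\ge D^{(m)}/(2r_m)$, and hence $(\partial_{w_m}\Phi)^2\ge2\nu D^{(m)}$. These blocks contribute at most $W\|\nabla_w\Phi\|^2$, which again gives (8). ∎

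### C.4 Proof of Theorem 4.3

Let $f$ be obtained from (6) by Lemma C.1, and write $X=(x,w,z)$. We first use a noise bound $\tau_0$ and rescale at the end.

*Step 1: the last coordinate must be found.* If $\|z\|\ge r/e$, then $f_0\ge cr^2$. If $\|z\|<r/e$, then $\theta_N\ge\eta+c_1r$, so $|y_N|\le\eta$ implies $f_0\ge A\ge c_1^2r^2/4$. Since $f\ge\min\{f_0,\Lambda\}$, there is an absolute $c_2>0$ such that
$$f(X)\ge c_2r^2\quad\text{whenever }|y_N|\le\eta\text{ or }\|X\|\ge9.\tag{9}$$

*Step 2: the oracle.* Let $f^{[k]}$ be obtained by replacing $U_i$ with zero in (6) for all $i>k$, and put $f^{[N+1]}=f$. At a query $X$, let $k$ be the largest index with $|y_k|>\eta$, or zero if there is none.

By Lemma C.2(2), near $X$ every $H_i$ with $i\ge k+2$ is zero or has $\varphi_{i-1}=0$. Hence $\nabla f(X)=\nabla f^{[k+1]}(X)$. For $k<N$, the functions $f^{[k+1]}$ and $f^{[k]}$ differ near $X$ only through $\chi H_{k+1}$. The derivative bounds in the proof of Lemma C.3 give
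$$\|\nabla f^{[k+1]}(X)-\nabla f^{[k]}(X)\|\le C\theta_{k+1}(\|z\|).$$

Let $\mathcal I=\{N-P+1,\dots,N-\lceil P/2\rceil\}$, so that $|\mathcal I|\ge P/3$. Since $2^{-P/2}\le C/(S\sqrt W)$, the last bound is at most $g_0:=Cr/(S\sqrt W)$ when $k+1\in\mathcal I$.

Put $\pi=\min\{1,(2g_0/\tau_0)^{\alpha'}\}$, with $\pi=1$ if $\tau_0=0$. For each query, toss a fresh coin $\xi\sim\mathrm{Bernoulli}(\pi)$ and return
$$\mathsf G(X)=\begin{cases}\nabla f^{[k]}(X)+\dfrac\xi\pi\big(\nabla f^{[k+1]}(X)-\nabla f^{[k]}(X)\big),&k+1\in\mathcal I,\\[4pt]\nabla f^{[k+1]}(X),&\text{otherwise.}\end{cases}$$
This oracle is unbiased, and it is exact if $\pi=1$. If $\pi<1$, its centered $\alpha$-th moment is at most $2g_0^\alpha\pi^{1-\alpha}\le\tau_0^\alpha$.

*Step 3: columns are revealed one at a time.* Draw $U$ uniformly. Consider a simulated run with a counter $K$, initially zero. Queries are answered by the same formula, except that $k$ is computed from $y_1,\dots,y_K$ only. After a round with $K<N$, increase $K$ by one if $K+1\notin\mathcal I$ or if some coin of the round equals one.

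By induction, the history and the counter are determined by the algorithm's randomness, the coins, and $U_1,\dots,U_K$. Given these, each later column is uniform on a unit sphere in a space of dimension at least $n-N$. By Chebyshev's inequality, a query or output of norm below $9$ has $|y_i|>\eta$, for a given $i>K$, with probability at most $81/((n-N)\eta^2)$.

Choose $n$ so that $81N(Q+1)/((n-N)\eta^2)\le1/8$, and then choose $d$ by Lemma C.1. Queries of norm at least $9$ receive zero in both runs. So, except with probability $1/8$, the simulated and true runs coincide, and the output satisfies (9) unless $K=N$.

If $R<N$, then $K<N$. If $Q\le|\mathcal I|/(4\pi)$, then $K=N$ has probability at most $1/4$ by Markov's inequality, because it requires $|\mathcal I|$ successful coins. In either case, for some $U$, the algorithm attains $f<c_2r^2$ with probability at most $3/8$. Success with probability $1/2$ for every $U$ therefore requires
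$$R\ge JWS,\qquad Q\ge c_\alpha WS\Big(\frac{\tau_0S\sqrt W}{r}\Big)^{\alpha'}.\tag{10}$$

*Step 4: scaling.* Use the function $X\mapsto(L_g\delta_1^2/C_1)f(X/\delta_1)$ with the correspondingly scaled oracle, and take $\tau_0=C_1\tau/(L_g\delta_1)$. This function is $L_g$-smooth and $L_g\delta_1$-Lipschitz, and the oracle satisfies Assumption 2.2. Its PL and QG constants are at least $c_3L_g/W$ and $c_3L_g/S^2$ for an absolute $c_3>0$.

Take $W=\lfloor c_3\kappa_1\rfloor$ and $S=\lfloor\sqrt{c_3\kappa_2}\rfloor$. Since $\kappa_1\ge\kappa_2\ge C$, we have $S\ge2$ and $W\ge S^2$, and the function is weakly $(\mu_1,\mu_2)$-nice. Since $\zeta(1)=0$, Lemma C.1 and smoothness show that the origin is $\delta_1$-warm for large $d$.

Finally, let $J$ be the largest integer with $(L_g\delta_1^2/C_1)\,c_2e^{-2J-2}>\epsilon$. For $\epsilon\le cL_g\delta_1^2$,
$$J\ge c\log\frac{L_g\delta_1^2}{\epsilon},\qquad r^2\le\frac{C\epsilon}{L_g\delta_1^2},\qquad\frac{\tau_0^2S^2W}{r^2}\ge\frac{c\,L_g\tau^2}{\mu_1\mu_2\,\epsilon}.$$
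Substituting these into (10) gives both bounds. ∎
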